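\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\cH{\mathcal{H}}
\def\cR{\mathcal{R}}
\def\EX{\mathbb{E}}
\def\wtf{\widetilde{f}}
\def\wtS{\widetilde{S}}
\def\hA{\hat{\mathcal{A}}}
\def\hB{\hat{\mathcal{B}}}
\def\mass{\mathfrak{m}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{The Constant Function and the Saturation of\\ Online Pairwise Learning with Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pairwise least-square learning uses the labels only through their differences, and it is
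usually run with the difference kernel induced by a univariate kernel $G$. In this paper we
ask how much of the regularity of the regression function survives the passage to
differences. The answer is decided by the constant function, which the pairwise loss does
not see. If the constant function has regularity $s>0$ with respect to $G$, then the pairwise
regularity of every smoother target outside one hyperplane is at most
$\beta_*=\max\{s,1-s\}$. Under a mild condition this threshold is sharp, and it gives the
exact convergence exponent of the online pairwise learning algorithm OPERA of Ying and Zhou.
For the Gaussian kernel $\beta_*=1/2$: with the best constant or polynomially decaying step
sizes, OPERA learns the leading eigenfunction from $T$ examples with excess risk
$T^{-1/2+o(1)}$, whereas univariate online gradient descent attains $T^{-1+o(1)}$. For the
Laplace kernel on an interval, the best of all step-size sequences gives $T^{-3/4+o(1)}$.
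We also show that a different use of the same label differences recovers the univariate
rates. The proofs combine a rank-one resolvent formula with a lower bound for OPERA that
holds for arbitrary step sizes.
\end{abstract}

\section{Introduction}

Let $\X$ be a compact subset of $\R^d$, and let $z_t=(x_t,y_t)$, $t=1,\ldots,T$, be
independent examples from a distribution $\rho$ on $\X\times[-M,M]$ with marginal $\rho_\X$
and regression function $f_\rho$. In ranking and related tasks one predicts $y-y'$ from
$(x,x')$. For the least-square loss the best predictor is
$$\wtf_\rho=\Im f_\rho,\qquad\hbox{where}\quad (\Im g)(x,x')=g(x)-g(x').$$
A Mercer kernel $G$ on $\X$ induces the {\em difference kernel}
\begin{equation}\label{eq:K}
K((x,x'),(u,u'))=\langle G_x-G_{x'},G_u-G_{u'}\rangle_G ,
\end{equation}
whose reproducing kernel Hilbert space (RKHS) is $\cH_K=\Im(\cH_G)$. It is the natural
hypothesis space for such a target.

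Ying and Zhou \cite{YZ} introduced OPERA, an unregularized online gradient method for
pairwise learning in an RKHS. For a general pairwise kernel they obtained rates when
$\wtf_\rho$ lies in the range of a power $L_K^\beta$ of the integral operator, for any
$\beta>0$. For the kernel \eqref{eq:K}, their Theorem 3(b) uses instead the ordinary
assumption $f_\rho\in\ran L_G^\beta$. That theorem has two restrictions:
$1_\X\notin\cH_G$ and $\beta\le1/2$. They asked whether the first is needed, and whether
OPERA can reach the rates of univariate online learning \cite{YP}, which keep improving as
$\beta\to\infty$.

In this paper we examine the second restriction. {\em Does OPERA benefit from regularity of
$f_\rho$ beyond $\beta=1/2$?} One might expect that it does. Estimating $f_\rho$ up to a
constant is easier than estimating $f_\rho$, and gradient descent, unlike ridge regression,
has no built-in saturation. We show that OPERA saturates nevertheless, at the exponent
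$\max\{s,1-s\}$, where $s$ is the regularity of the constant function. The threshold is not
monotone in $s$. It is smallest when $1_\X$ is on the border of $\cH_G$, and this is
exactly the position of the Gaussian kernel. Thus the restriction $1_\X\notin\cH_G$ can be
dropped, while the restriction $\beta\le1/2$ marks a real barrier.

The paper is arranged as follows. Section \ref{sec:main} states the results and works them
out for four kernels. Section \ref{sec:related} compares them with earlier work. Section
\ref{sec:tech} contains the error decomposition and the technical estimates, from which the
main results are derived in Section \ref{sec:proofs}. Section \ref{sec:conclusion}
concludes. Two routine lemmas are proved in the Appendix.

\section{Main Results}\label{sec:main}

We write $\|\cdot\|_\rho$ and $\langle\cdot,\cdot\rangle_\rho$ for the $L^2$ norm and inner
product, both for $\rho_\X$ and for $\rho_\X\times\rho_\X$. The excess risk of a pairwise
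predictor $f$ is $\|f-\wtf_\rho\|_\rho^2$. The integral operators of $G$ and $K$ on these
$L^2$ spaces are $L_G$ and $L_K$. The positive eigenvalues of $L_G$ are
$a_1\ge a_2\ge\cdots$, with orthonormal eigenfunctions $\phi_k$. Recall that
$\ran L_G^{1/2}$ consists of the functions equal almost everywhere to an element of
$\cH_G$, and likewise for $K$. Throughout, $K$ is given by \eqref{eq:K} and
$\kappa=\sup_{x,x'}\|G_x-G_{x'}\|_G>0$. Constants $c,C$ and terms $o(1)$ may depend on $G$,
$\rho$ and the exponents involved.

\begin{definition}[\cite{YZ}]
For deterministic step sizes $0<\gamma_t\le\kappa^{-2}$, OPERA starts from $f_2=0$ and sets
\begin{equation}\label{eq:opera}
f_{t+1}=f_t-\frac{\gamma_t}{t-1}\sum_{j=1}^{t-1}\bigl(f_t(x_t,x_j)-y_t+y_j\bigr)K_{(x_t,x_j)},
\qquad 2\le t\le T .
\end{equation}
\end{definition}

Its univariate counterpart \cite{YP} is
\begin{equation}\label{eq:ogd}
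g_2=0,\qquad g_{t+1}=g_t-\gamma_t\bigl(g_t(x_t)-y_t\bigr)G_{x_t}.
\end{equation}

\begin{definition}
Let $A$ be a compact positive operator and $Q^A_\lambda$ its spectral projection for
$[0,\lambda]$. The {\em order} of a vector $v$ is
$$\ord_A(v)=\liminf_{\lambda\to0+}\frac{\log\|Q^A_\lambda v\|}{\log\lambda}\in[0,\infty].$$
The order is {\em exact} if this lower limit is a limit.
\end{definition}

The order is the supremum of the exponents $r$ for which $v\in\ran A^r$ (Lemma
\ref{lem:order}). We put
$$s=\ord_{L_G}(1_\X),\qquad \beta_*=\max\{s,1-s\},$$
and assume throughout that $s>0$. If $1_\X\in\cH_G$, then $s\ge1/2$. For
$f\in\ran L_G^\beta$ with $\beta>\beta_*$ we have $\beta+s>1$, so the series
\begin{equation}\label{eq:mass}
\mass(f)=\sum_k a_k^{-1}\langle f,\phi_k\rangle_\rho\langle1_\X,\phi_k\rangle_\rho
\end{equation}
converges absolutely. We call it the {\em mass} of $f$, since
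$\mass(L_Gu)=\int u\,d\rho_\X$. The functional $u\mapsto\mass(L_G^\beta u)$ is bounded and
nonzero, so the targets of mass zero form a closed hyperplane.

Our first theorem describes how regularity passes from $L_G$ to $L_K$.

\begin{theorem}\label{thm:transfer}
Let $\beta>0$ and $f\in\ran L_G^\beta$.
\begin{itemize}
\item[(a)] If $\beta\le1/2$ or $1_\X\in\ran L_G^\beta$, then $\Im f\in\ran L_K^\beta$.
\item[(b)] If $s\ge1/2$ or $s$ is exact, then $\ord_{L_K}(\Im f)\ge\min\{\beta,\beta_*\}$.
\item[(c)] If $\beta>\beta_*$ and $\mass(f)\ne0$, then $\ord_{L_K}(\Im f)\le\beta_*$. If in
addition $s$ is exact, then $\Im f$ has exact order $\beta_*$.
\end{itemize}
\end{theorem}

Part (a) does not use the assumption $s>0$. Together with \cite[Theorem 2]{YZ} it removes
the hypothesis $1_\X\notin\cH_G$ from \cite[Theorem 3(b)]{YZ}, with the logarithmic factors
of the former theorem.

Part (c) has an informal explanation. Every iterate of \eqref{eq:opera} has the form
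$\Im(\sum_jc_jG_{x_j})$ with $\sum_jc_j=0$. To approximate a target of nonzero mass, OPERA
must add a compensating kernel expansion whose differences are small, that is, one which is
nearly constant. It thereby inherits the difficulty of representing the constant function.

We now turn to convergence rates. Let $\cR_T^{\rm poly}$ be the infimum of
$\EX\|f_{T+1}-\wtf_\rho\|_\rho^2$ over the step sizes $\gamma_t=t^{-\theta}/\mu$ with
$0\le\theta\le1$ and $\mu\ge\kappa^2$. These include the step sizes of \cite{YZ} and all
constant ones. Let $\cR_T^{\rm all}$ be the infimum over all sequences in $(0,\kappa^{-2}]$.
In both cases the step sizes may be tuned with full knowledge of $T$ and $\rho$. We treat
two settings together:
\begin{itemize}
\item[(I)] $\cR_T=\cR_T^{\rm poly}$ and $p=1$, with no assumption on the eigenvalues;
\item[(II)] $\cR_T=\cR_T^{\rm all}$, and $a_k\asymp k^{-1/p}$ for some $0<p<1$.
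\end{itemize}
The lower bounds need some noise in the labels:
\begin{equation}\label{eq:noise}
{\rm Var}(y\,|\,x)\ge\sigma^2>0\quad\hbox{almost surely.}
\end{equation}

\begin{theorem}\label{thm:rates}
In either setting, let $f_\rho\in\ran L_G^\beta$ with $\beta\ge1/2$, and put
$b=\min\{\beta,\beta_*\}$.
\begin{itemize}
\item[(a)] If $s\ge1/2$ or $s$ is exact, then $\cR_T\le T^{-\frac{2b}{2b+p}+o(1)}$.
\item[(b)] Suppose that $\beta>\beta_*$, $\mass(f_\rho)\ne0$ and \eqref{eq:noise} holds. Then
$\cR_T\ge T^{-\frac{2\beta_*}{2\beta_*+p}+o(1)}$ along a sequence $T\to\infty$. If $s$ is
exact, then along the full sequence
$$\cR_T=T^{-\frac{2\beta_*}{2\beta_*+p}+o(1)} .$$
\end{itemize}
\end{theorem}

Part (b) concerns each fixed distribution, and no worst case over a class is taken. The
univariate exponent is $2\beta/(2\beta+p)$, which in setting (II) is the minimax exponent of
kernel regression \cite{CD,BM}. So OPERA matches univariate learning up to $\beta_*$ and is
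polynomially slower beyond it. The next theorem shows that the missing intercept does not
make this loss unavoidable.

\begin{theorem}\label{thm:repair}
In either setting, let $f_\rho\in\ran L_G^\beta$ with any $\beta\ge1/2$. There is a one-pass
estimator $\hat g$, tuned with $\beta$, $p$ and $M$, which uses the labels only through
their differences and satisfies, for all large $T$,
$$\EX\|\Im\hat g-\wtf_\rho\|_\rho^2\le C\bigl(T^{-1}\log^5T\bigr)^{\frac{2\beta}{2\beta+p}} .$$
\end{theorem}

\subsection{Examples with specific kernels}

If $1_\X$ is an eigenfunction of $L_G$ with a positive eigenvalue, then $s=\infty$ and there
is no saturation. This is the usual situation for invariant kernels on a torus or a sphere
with the uniform distribution. Standard kernels on domains behave differently.

\begin{proposition}\label{prop:examples}
The following statements hold.
\begin{itemize}
\item[(a)] Let $G$ be a Gaussian kernel of any fixed width, and let $\rho_\X$ dominate a
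positive multiple of Lebesgue measure on some cube. Then $s=1/2$ is exact, and
$\beta_*=1/2$.
\item[(b)] Let $G(x,x')=e^{-|x-x'|}$ and let $\rho_\X$ be uniform on $[0,1]$. Then $s=3/4$ is
exact, $\beta_*=3/4$, and $a_k\asymp k^{-2}$.
\item[(c)] Let $G(x,x')=\min\{x,x'\}$ and let $\rho_\X$ have density $\alpha x^{\alpha-1}$ on
$[0,1]$, with $\alpha>0$. Then $s=\frac{\alpha}{2\alpha+2}$ is exact, and
$\beta_*=\frac{\alpha+2}{2\alpha+2}$.
\item[(d)] Let $G(x,x')=\Phi(x-x')$ with $\hat\Phi(\xi)=(1+|\xi|^2)^{-m}$, where $m>d/2$ is
an integer, and let $\rho_\X$ be uniform on the closure $\X$ of a bounded Lipschitz domain.
Then $1/2\le s=\beta_*\le1$.
\end{itemize}
\end{proposition}

For a pointwise positive kernel, $\phi_1$ can be chosen positive. Then
$\mass(\phi_1)\neq0$, and $\phi_1\in\ran L_G^\beta$ for every $\beta$. Theorem
\ref{thm:rates}, and Theorem \ref{thm:upper} below for the algorithm \eqref{eq:ogd}, give
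the following comparison.

\begin{corollary}\label{cor:examples}
Let $f_\rho=\phi_1$ and assume \eqref{eq:noise}. For the Gaussian kernel in (a),
$$\cR_T^{\rm poly}=T^{-1/2+o(1)}.$$
For the Laplace kernel in (b),
$$\cR_T^{\rm poly}=T^{-3/5+o(1)},\qquad \cR_T^{\rm all}=T^{-3/4+o(1)}.$$
In both cases the algorithm \eqref{eq:ogd} with a suitable constant step size satisfies
$\EX\|\Im g_{T+1}-\wtf_\rho\|_\rho^2\le T^{-1+o(1)}$.
\end{corollary}

The eigenvalues of the Gaussian kernel decay faster than any power, so setting (II) does not
apply to it. The gap we prove for this kernel concerns constant and polynomial step sizes.

\section{Related Work and Discussions}\label{sec:related}

We first review online pairwise learning. Online-to-batch bounds were proved in
\cite{Wang,Kar}, and Yang et al.\ \cite{Yang} showed that a single stored example suffices
for an excess risk of order $T^{-1/2}$ with convex Lipschitz losses. For OPERA, the excess
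risk bound of \cite{YZ} is at best $T^{-1/3}$ up to logarithms. Chen and Lei \cite{CL}
improved it to rates arbitrarily close to $T^{-1/2}$. Boissier et al.\ \cite{BLYZ} came
arbitrarily close to $T^{-1}$ in the linear case, and Wang and Hu \cite{WH} obtained nearly
minimax rates for a regularized variant. All of these are upper bounds. Corollary
\ref{cor:examples} shows that for the Gaussian kernel and polynomial step sizes, no
assumption of the form $f_\rho\in\ran L_G^\beta$ improves the exponent $1/2$. We know of no
earlier lower bound specific to OPERA.

We next consider batch methods. Operator methods for pairwise least squares were developed
for ranking in \cite{ZFS} and for minimum error entropy in \cite{GHW}. Closest to Theorem
\ref{thm:transfer} is the work of Wang, Guo and Wu \cite{WGW} on centered kernels, which
gives minimax rates for ridge regression with an offset. The integral operator of the
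centered kernel is the compression of $L_G$ to functions of mean zero, and $L_K$ is
essentially twice this compression. This identification, the resulting comparison of
eigenvalues and the case $\beta\le1/2$ of Theorem \ref{thm:transfer} are elementary, and we
do not claim them as new. Pahikkala et al.\ \cite{PVAW} observed that building a correct
symmetry into a pairwise kernel can increase the regularization bias. To our knowledge the
threshold $\max\{s,1-s\}$ and its effect on learning rates have not appeared before.
Theorem \ref{thm:transfer} bears on any analysis that assumes $\wtf_\rho\in\ran L_K^r$. For
the Gaussian difference kernel and $r>1/2$, this assumption fails for every $f_\rho=L_Gu$
with $\int u\,d\rho_\X\ne0$.

Two other kinds of saturation are well known. One is caused by the Tikhonov filter
\cite{LZL}. The other occurs in online learning when the step sizes may not depend on the
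horizon \cite{DB,GS}. Neither is at work here, since OPERA is unregularized and we allow
the step sizes to depend on $T$.

Finally, we credit the tools. Formula \eqref{eq:krein} is the classical resolvent formula
for a rank-one perturbation at infinite coupling \cite{GeS}. Critical exponents attached to
a subspace of codimension one are familiar in interpolation theory; see Ivanov and Kalton
\cite{IK}. Steinwart, Hush and Scovel \cite{SHS} described the Gaussian RKHS and proved that
it contains no nonzero constant, and Proposition \ref{prop:examples}(a) measures by how
little it misses them. Lemma \ref{lem:mean} adapts the stability arguments of
\cite{HRS,LY,SYYY}, which were designed for upper bounds, to a lower bound. Theorem
\ref{thm:upper} is included to show that the lower bounds are sharp. It uses the
decomposition of \cite{YZ} and the known device of letting the step sizes decay to zero at
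the horizon \cite{Ge,Li}.

\section{Error Decomposition and Technical Estimates}\label{sec:tech}

From now on we write $L=L_K$, $A=L_G$ and $e=1_\X$. Let $P$ be the orthogonal projection
onto $e^\perp$ and $B=PAP$. Direct calculation gives $L=\Im A\Im^*$, $\Im=\Im P$ and
$\Im^*\Im=2P$. Hence $\Im/\sqrt2$ is a unitary map from $e^\perp$ onto $\ran\Im$ which
carries $2B$ into $L$, and $L$ vanishes on $(\ran\Im)^\perp$. In particular,
\begin{equation}\label{eq:equiv}
\|Q^L_{2\lambda}\Im f\|_\rho=\sqrt2\,\|Q^B_\lambda Pf\|_\rho,\qquad
\Im f\in\ran L^r\iff Pf\in\ran B^r .
\end{equation}
The positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $L$ have orthonormal
eigenfunctions $\Im\psi_k$, where $\int\psi_k\,d\rho_\X=0$ and $\|\psi_k\|_\rho^2=1/2$. The
min--max principle gives $2a_{k+1}\le\lambda_k\le2a_k$. In setting (II) it follows that
\begin{equation}\label{eq:capacity}
\sum_k\frac{\lambda_k}{\lambda_k+\lambda}\le C\lambda^{-p}\quad(\lambda>0),\qquad\quad
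\sum_{\lambda_k\le\lambda}\lambda_k^2\ge c\lambda^{2-p}\quad(0<\lambda\le1).
\end{equation}
The first inequality also holds in setting (I), because $\sum_k\lambda_k\le\kappa^2$. In
both settings it holds with $a_k$ in place of $\lambda_k$ as well. We shall use the notation
$$\omega_j^t(x)=\prod_{i=j}^t(1-\gamma_ix),\qquad \tau=\sum_{t=2}^T\gamma_t,\qquad
q_j=\sum_{t=j+1}^T\frac{\gamma_t}{t-1},$$
with empty products equal to $1$ and empty sums equal to $0$. The number $q_j$ is the total
weight with which example $j$ is reused after its arrival.

\subsection{Lower estimates of the error}

The gradient in \eqref{eq:opera} is biased, so the mean of $f_t$ does not follow
deterministic gradient descent. We begin by bounding the discrepancy. Fix square integrable
functions $\eta_1,\ldots,\eta_T$ on $\X$, and let $v_t$ be the iterates of \eqref{eq:opera}
for the artificial labels $y_j=\eta_j(x_j)$. Put
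$$r_{tj}=v_t(x_t,x_j)-y_t+y_j,\qquad \bar r_t=\Bigl(\frac1{t-1}\sum_{j<t}\EX r_{tj}^2\Bigr)^{1/2},$$
and let $Y_t(x,x')=\eta_t(x)-\frac1{t-1}\sum_{j<t}\eta_j(x')$.

\begin{lemma}\label{lem:mean}
There are square integrable functions $u_t$ on $\X\times\X$ such that
\begin{equation}\label{eq:mean}
\EX v_{T+1}=\sum_{t=2}^T\gamma_t\omega_{t+1}^T(L)L(Y_t-u_t),\qquad
\sum_{t=2}^T\gamma_t\|u_t\|_\rho\le4\kappa^2\sum_{t=2}^T\gamma_tq_t\bar r_t .
\end{equation}
Moreover, for every $h\in\cH_K$,
\begin{equation}\label{eq:energy}
\sum_{t=2}^T\gamma_t\bar r_t^2\le2\|h\|_K^2+4\sum_{t=2}^T\frac{\gamma_t}{t-1}\sum_{j<t}
\EX\bigl(h(x_t,x_j)-y_t+y_j\bigr)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $v_t^{(j)}$ and $r_{tl}^{(j)}$ refer to the run in which $x_j$ is replaced by an
independent copy, with the label changed accordingly. Put $\delta_t^j=v_t-v_t^{(j)}$. At
step $i$, the pairs $(i,l)$ not containing $j$ act on $\delta_i^j$ through an operator
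$I-\gamma_iH$ with $0\le H\le\kappa^2I$, which is a contraction. Therefore
$$\|\delta_{i+1}^j\|_K\le\|\delta_i^j\|_K+\frac{\kappa\gamma_i}{i-1}
\sum_{l<i:\ j\in\{i,l\}}\bigl(|r_{il}|+|r^{(j)}_{il}|\bigr).$$
The two residuals have the same law, and each pair contains two indices. Minkowski's
inequality and summation over $j$ give
\begin{equation}\label{eq:stab}
\sum_{j<t}\bigl(\EX\|\delta_t^j\|_K^2\bigr)^{1/2}\le4\kappa\sum_{i=2}^{t-1}\gamma_i\bar r_i .
\end{equation}
For $j<t$, the function $v_t^{(j)}$ is independent of $(x_t,x_j)$ and has the same law as
$v_t$. Hence $\EX[v_t(x_t,x_j)K_{(x_t,x_j)}]=L\,\EX v_t+Lu_{tj}$, where
$$u_{tj}(x,x')=\EX\bigl[\delta_t^j(x_t,x_j)\,\big|\,x_t=x,\ x_j=x'\bigr],\qquad
\|u_{tj}\|_\rho\le\kappa\bigl(\EX\|\delta_t^j\|_K^2\bigr)^{1/2}.$$
With $u_t=\frac1{t-1}\sum_{j<t}u_{tj}$ we obtain
$\EX v_{t+1}=(I-\gamma_tL)\EX v_t+\gamma_tL(Y_t-u_t)$, which is the identity in
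\eqref{eq:mean}. By \eqref{eq:stab},
$\|u_t\|_\rho\le\frac{4\kappa^2}{t-1}\sum_{i<t}\gamma_i\bar r_i$. Exchanging the order of
summation gives the inequality in \eqref{eq:mean}.

For \eqref{eq:energy}, put $d_{tj}=h(x_t,x_j)-y_t+y_j$, so that
$(v_t-h)(x_t,x_j)=r_{tj}-d_{tj}$. Expanding the square and using $\gamma_t\kappa^2\le1$,
$$\|v_{t+1}-h\|_K^2-\|v_t-h\|_K^2\le\frac{\gamma_t}{t-1}\sum_{j<t}(2r_{tj}d_{tj}-r_{tj}^2)
\le\frac{\gamma_t}{t-1}\sum_{j<t}\Bigl(2d_{tj}^2-\frac{r_{tj}^2}2\Bigr).$$
Sum over $t$ and take expectations.
\end{proof}

We next bound the variance in one eigendirection from below. The idea is that the output
responds to a suitable artificial signal in the labels, and so it must respond to noise.

\begin{lemma}\label{lem:var}
Assume \eqref{eq:noise}. If $2\le t_0\le T$ and $\lambda_k\sum_{t=t_0+1}^T\gamma_t\le1/2$,
then
$$\EX\langle f_{T+1}-\wtf_\rho,\Im\psi_k\rangle_\rho^2\ge
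2^{-26}\sigma^2\lambda_k^2\sum_{t=t_0}^T\gamma_t^2 .$$
\end{lemma}

\begin{proof}
Given the inputs, OPERA is linear in the labels. Thus
$\langle f_{T+1},\Im\psi_k\rangle_\rho=\sum_j\chi_jy_j$, where the $\chi_j$ depend only on
the inputs. Conditioning on the inputs shows that the left-hand side is at least
$\sigma^2\EX\sum_j\chi_j^2$.

Let $n\ge t_0$ be the smallest index with $\kappa^2q_n\le2^{-10}$; it exists since $q_T=0$.
Put $w_j=\gamma_j+q_j$ for $j\ge n$ and $w_j=0$ for $j<n$, and let $W=\sum_jw_j^2$. We apply
Lemma \ref{lem:mean} with $\eta_j=w_j\psi_k$. Then
$$\langle Y_t,\Im\psi_k\rangle_\rho=\frac12\Bigl(w_t+\frac1{t-1}\sum_{j<t}w_j\Bigr)\ge0,
\qquad\sum_t\gamma_t\langle Y_t,\Im\psi_k\rangle_\rho=\frac W2 .$$
For $t<n$ we have $Y_t=0$ and $\bar r_t=0$. For $t\ge n$ we have
$1/2\le\omega_{t+1}^T(\lambda_k)\le1$, $\kappa^2q_t\le2^{-10}$ and $\kappa^2w_t\le2$.
Inequality \eqref{eq:energy} with $h=0$, and the bound $\gamma_tq_t\le w_t^2/4$ for
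$t\ge n$, give
$$\sum_t\gamma_t\bar r_t^2\le2\sum_jw_j^3\le\frac{4W}{\kappa^2},\qquad
\sum_{t\ge n}\gamma_tq_t^2\le\frac{2^{-10}W}{4\kappa^2}.$$
By \eqref{eq:mean} and the Cauchy--Schwarz inequality, $\sum_t\gamma_t\|u_t\|_\rho\le W/8$.
Consequently
$$\frac{\lambda_kW}8\le\langle\EX v_{T+1},\Im\psi_k\rangle_\rho
=\EX\sum_j\chi_jw_j\psi_k(x_j)\le\Bigl(\frac W2\,\EX\sum_j\chi_j^2\Bigr)^{1/2},$$
so that $\EX\sum_j\chi_j^2\ge\lambda_k^2W/32$.

It remains to show that $\sum_{t\ge t_0}\gamma_t^2\le2^{21}W$. Clearly
$\sum_{t\ge n}\gamma_t^2\le W$. If $n>t_0$, then the minimality of $n$ and the
Cauchy--Schwarz inequality give
$$2^{-10}\kappa^{-2}<q_{n-1}=\sum_{t=n}^T\frac{\gamma_t}{t-1}\le\Bigl(\frac W{n-2}\Bigr)^{1/2}.$$
Hence $\sum_{t=t_0}^{n-1}\gamma_t^2\le(n-2)\kappa^{-4}\le2^{20}W$.
\end{proof}

The two lemmas combine, because the discrepancy in the mean turns out to be dominated by the
standard deviation.

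\begin{theorem}\label{thm:lower}
Assume \eqref{eq:noise} and $\wtf_\rho\in\cH_K$. There is $c>0$, depending only on $\sigma$
and $\kappa\|\wtf_\rho\|_K$, such that for all $T\ge2$ and all step sizes in
$(0,\kappa^{-2}]$,
\begin{equation}\label{eq:lower}
\EX\|f_{T+1}-\wtf_\rho\|_\rho^2\ge c\Bigl(\|Q^L_{1/(2\tau)}\wtf_\rho\|_\rho^2
+\sum_{t=2}^T\gamma_t^2\sum_{\lambda_k\le1/(2\tau)}\lambda_k^2\Bigr).
\end{equation}
If the step sizes are nonincreasing and $\lambda_1\tau\ge1/2$, then the left-hand side is
also at least $c\lambda_1\gamma_T$.
\end{theorem}

\begin{proof}
Denote the left-hand side by $\Delta^2$. The second term of \eqref{eq:lower} comes from
Bessel's inequality and Lemma \ref{lem:var} with $t_0=2$.

For the first term, apply Lemma \ref{lem:mean} with $\eta_j=f_\rho$. Then $Y_t=\wtf_\rho$,
and $\EX f_{T+1}=\EX v_{T+1}$ by linearity in the labels. Since
$\sum_t\gamma_tx\,\omega_{t+1}^T(x)=1-\omega_2^T(x)$,
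$$\EX f_{T+1}-\wtf_\rho=-\omega_2^T(L)\wtf_\rho-\sum_t\gamma_t\omega_{t+1}^T(L)Lu_t .$$
Inequality \eqref{eq:energy} with $h=\wtf_\rho$ gives
$\sum_t\gamma_t\bar r_t^2\le2\|\wtf_\rho\|_K^2$. The dual form of Hardy's inequality,
$\sum_{j\ge1}(\sum_{i\ge j}c_i/i)^2\le4\sum_ic_i^2$, gives
$\sum_t\gamma_tq_t^2\le4\kappa^{-2}\sum_t\gamma_t^2$. Therefore
$$\sum_t\gamma_t\|u_t\|_\rho\le12\kappa\|\wtf_\rho\|_K\Bigl(\sum_t\gamma_t^2\Bigr)^{1/2}.$$
Let $Q=Q^L_{1/(2\tau)}$. The number $\|QL\|$ is zero or an eigenvalue
$\lambda_k\le1/(2\tau)$. So Lemma \ref{lem:var} gives
$\|QL\|(\sum_t\gamma_t^2)^{1/2}\le2^{13}\Delta/\sigma$. Since $\omega_2^T\ge1/2$ on the
spectrum of $QL$, we conclude that
$$\tfrac12\|Q\wtf_\rho\|_\rho\le\Delta+\|QL\|\sum_t\gamma_t\|u_t\|_\rho
\le\bigl(1+12\cdot2^{13}\kappa\|\wtf_\rho\|_K/\sigma\bigr)\Delta .$$

For the last assertion, let $t_0\ge2$ be the smallest index with
$\lambda_1\sum_{t>t_0}\gamma_t\le1/2$. Then $\lambda_1\sum_{t\ge t_0}\gamma_t\ge1/2$, and so
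$\lambda_1^2\sum_{t\ge t_0}\gamma_t^2\ge\lambda_1\gamma_T/2$. Apply Lemma \ref{lem:var}
with $k=1$.
\end{proof}

\subsection{Upper estimates of the sample error}

Here $L$ also acts on $\cH_K$, where $\|f\|_\rho=\|L^{1/2}f\|_K$. Write \eqref{eq:opera} as
$f_{t+1}=f_t-\gamma_t\nabla_t$, and let
$\bar\nabla_t=\EX[\nabla_t\,|\,z_1,\ldots,z_{t-1}]$. With
$\hA^t=\bar\nabla_t-L(f_t-\wtf_\rho)$ and $\hB^t=\nabla_t-\bar\nabla_t$, the decomposition
of \cite{YZ} reads
\begin{equation}\label{eq:decomp}
f_{n+1}=(I-\omega_2^n(L))\wtf_\rho-\sum_{t=2}^n\gamma_t\omega_{t+1}^n(L)(\hA^t+\hB^t).
\end{equation}
The following concentration estimate is proved in the Appendix.

\begin{lemma}\label{lem:conc}
Let $D>0$ and $2\le n\le T$, and let $V_2,\ldots,V_n$ be deterministic bounded self-adjoint
operators on $\cH_K$. Put $\nu_\infty=\max_t\|V_t\|$ and $\nu^2=\sum_t\Tr(V_tLV_t)$. With
probability at least $1-2T^{-3}$, the condition $\max_{t\le n}\|f_t\|_K\le D$ implies
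$$\Bigl\|\sum_{t=2}^nV_t(\hA^t+\hB^t)\Bigr\|_K\le C(\nu_\infty+\nu)\log^2T,$$
where $C$ depends only on $\kappa$, $M$ and $D$.
\end{lemma}

\begin{theorem}\label{thm:upper}
In either setting, let $\wtf_\rho\in\ran L^r$ with $r\ge1/2$. Choose
$$\Lambda=\Bigl(\frac T{\log^5T}\Bigr)^{\frac1{2r+p}},\qquad \xi_t=\frac{T+1-t}T,\qquad
\gamma_t=\frac\Lambda T\,\xi_t^{1/p-1}.$$
Then $\EX\|f_{T+1}-\wtf_\rho\|_\rho^2\le C\Lambda^{-2r}$ for all large $T$. If instead
$f_\rho\in\ran L_G^r$, then the algorithm \eqref{eq:ogd} with these step sizes satisfies
$\EX\|g_{T+1}-f_\rho\|_\rho^2\le C\Lambda^{-2r}$.
\end{theorem}

\begin{proof}
For large $T$ we have $1\le\Lambda\le T$, $\gamma_t\kappa^2\le1$ and $\tau\le\Lambda$. Let
$D=\|\wtf_\rho\|_K+1$. We use Lemma \ref{lem:conc} for each $n$ with
$V_t=\gamma_t\omega_{t+1}^n(L)$, and once more with $n=T$ and
$V_t=\gamma_tL^{1/2}\omega_{t+1}^T(L)$. All these conclusions hold on an event of
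probability at least $1-2T^{-2}$.

For the first choice, $\nu_\infty\le\Lambda/T\le\log^{-5}T$. We have
$\sum_{t\le n}\gamma_tx\,\omega_{t+1}^n(x)\le\min\{1,\Lambda x\}$ on $[0,\kappa^2]$, so
\eqref{eq:capacity} gives
$$\nu^2\le\frac\Lambda T\sum_k\min\{1,\Lambda\lambda_k\}\le\frac{C\Lambda^{1+p}}T\le C\log^{-5}T .$$
The bound in Lemma \ref{lem:conc} is thus at most $1$ for large $T$. By \eqref{eq:decomp}
and induction, $\|f_t\|_K\le D$ for all $t$ on the above event.

For the second choice, let $\Gamma_t=\sum_{i=t}^T\gamma_i\ge p\Lambda\xi_t^{1/p}$, and note
that $\omega_{t+1}^T(x)\le\exp(1-\Gamma_tx)$ on $[0,\kappa^2]$. As $1/T\le\xi_t\le1$,
$$\nu_\infty^2\le C\max_t\frac{\gamma_t^2}{\Gamma_t}
\le C\max\Bigl\{\frac\Lambda{T^2},\frac\Lambda{T^{1/p}}\Bigr\}\le\frac{C\Lambda^p}T .$$
The inequality $x^2\exp(-2x)\le x/(1+x)$ and \eqref{eq:capacity} give
$$\nu^2\le C\sum_t\gamma_t^2\Gamma_t^{p-2}\le\frac{C\Lambda^p}{T^2}\sum_t\frac1{\xi_t}
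\le\frac{C\Lambda^p\log T}T .$$
So for $n=T$ the sum in \eqref{eq:decomp} has squared $L^2$ norm at most
$C\Lambda^pT^{-1}\log^5T=C\Lambda^{-2r}$. Also
$\|\omega_2^T(L)\wtf_\rho\|_\rho\le C\Gamma_2^{-r}\le C\Lambda^{-r}$. On the exceptional
event we use the deterministic bound $\|f_{T+1}\|_K^2\le4M^2\tau$ of \cite[Lemma 1]{YZ}. Its
contribution to the expectation is at most $C/T$.

For \eqref{eq:ogd}, replace $K_{(x_t,x_j)}$, $y_t-y_j$ and $L$ by $G_{x_t}$, $y_t$ and
$L_G$, here and in Lemma \ref{lem:conc}. Then $\hA^t=0$, and all other steps are unchanged.
\end{proof}

\subsection{Estimates of the approximation error}

We compare $A$ and $B$ through the residual operators
$$S_\lambda=\lambda(A+\lambda)^{-1},\qquad\wtS_\lambda=\lambda(B+\lambda)^{-1}.$$
The spectral theorem gives, for $k,r\ge0$ and $0<\lambda\le1$,
\begin{equation}\label{eq:qual}
\|S_\lambda^kA^r\|\le C\lambda^{\min\{k,r\}} .
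\end{equation}
The next lemma holds for every compact positive operator, and in particular for $B$ and
$\wtS_\lambda$. Its proof is in the Appendix.

\begin{lemma}\label{lem:order}
Let $b=\ord_A(v)$ and let $k>0$ be real.
\begin{itemize}
\item[(a)] We have $b=\sup\{r\ge0:v\in\ran A^r\}$. For $0<r<k$, the vector $v$ is in
$\ran A^r$ if and only if $\int_0^1\lambda^{-2r-1}\|S_\lambda^kv\|^2d\lambda<\infty$.
\item[(b)] $\min\{b,k\}\le\liminf_{\lambda\to0+}\log\|S_\lambda^kv\|/\log\lambda\le b$.
\item[(c)] If $0<b<k$, then the order is exact if and only if
$\|S_\lambda^kv\|=\lambda^{b+o(1)}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:resolvent}
For a square integrable $f$ on $\X$, put
$$N(\lambda)=\langle(A+\lambda)^{-1}f,e\rangle_\rho,\qquad
F(\lambda)=\langle(A+\lambda)^{-1}e,e\rangle_\rho,\qquad\varphi=N/F .$$
Then
\begin{equation}\label{eq:krein}
\wtS_\lambda Pf=S_\lambda f-\varphi(\lambda)S_\lambda e .
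\end{equation}
If $e,f\in\ran A^r$ with $r>1/2$, and $k\ge r+1$ is an integer, then $\varphi$ is bounded on
$(0,1]$ and, on this interval,
\begin{equation}\label{eq:expansion}
\bigl\|\wtS_\lambda^kPf-S_\lambda^kf+\varphi(\lambda)S_\lambda^ke\bigr\|_\rho
\le C\lambda^{r+\min\{1/2,\,2r-1\}} .
\end{equation}
\end{lemma}

\begin{proof}
The function $g=(A+\lambda)^{-1}(f-\varphi(\lambda)e)$ is orthogonal to $e$. Hence
$(B+\lambda)g=P(A+\lambda)g=Pf$, which proves \eqref{eq:krein}. Differentiating the identity
$(B+\lambda)^{-1}Pf=g$ a total of $k-1$ times in $\lambda$ gives
\begin{equation}\label{eq:leibniz}
\wtS_\lambda^kPf=S_\lambda^kf-\sum_{j=0}^{k-1}\frac{(-\lambda)^j\varphi^{(j)}(\lambda)}{j!}\,
S_\lambda^{k-j}e .
\end{equation}
Write $e=A^re_0$ and $f=A^rf_0$. By \eqref{eq:qual}, for $j\ge0$,
$$\lambda^j|N^{(j)}(\lambda)|=j!\,\lambda^{-1}|\langle S_\lambda^{j+1}A^{2r}f_0,e_0\rangle_\rho|
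\le C\lambda^{\min\{j,2r-1\}} .$$
The same bound holds for $F$, and $F\ge1/(a_1+1)$ on $(0,1]$. Now $\varphi^{(j)}$ is a linear
combination of products of derivatives of $N$ and $F$ whose orders add up to $j$, divided by
powers of $F$. Since $j\mapsto\min\{j,2r-1\}$ is subadditive, we get
$\lambda^j|\varphi^{(j)}(\lambda)|\le C\lambda^{\min\{j,2r-1\}}$. For $1\le j\le k-1$ the
corresponding term of \eqref{eq:leibniz} is therefore bounded by a constant times $\lambda$
to the power
$$\min\{j,2r-1\}+\min\{k-j,r\}\ge\min\{r+1,2r,3r-1\}\ge r+\min\{1/2,2r-1\}.$$
This proves \eqref{eq:expansion}.
\end{proof}

\section{Proof of Main Results}\label{sec:proofs}

\noindent{\bf Proof of Theorem \ref{thm:transfer}.}
By \eqref{eq:equiv} it suffices to study $Pf$ with respect to $B$.

(a) For $\beta\le1/2$ the function $x^{2\beta}$ is operator monotone, so Hansen's inequality
\cite{Hansen} gives $PA^{2\beta}P\le B^{2\beta}$. By Douglas' lemma \cite{Douglas},
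$XX^*\le YY^*$ implies $\ran X\subseteq\ran Y$. Hence
$\ran(PA^\beta)\subseteq\ran B^\beta$. If $\beta>1/2$ and $e\in\ran A^\beta$, use
\eqref{eq:expansion} with $r=\beta$. The terms $S_\lambda^kf$,
$\varphi(\lambda)S_\lambda^ke$ and the remainder are all square integrable against
$\lambda^{-2\beta-1}d\lambda$ on $(0,1)$. Lemma \ref{lem:order}(a) gives
$Pf\in\ran B^\beta$.

(b) If $s\ge1/2$, apply (a) with every exponent below $\min\{\beta,s\}$. Suppose now that
$s<1/2$ is exact, so that $\|S_\lambda e\|_\rho=\lambda^{s+o(1)}$. Since
$\lambda F(\lambda)=\langle S_\lambda e,e\rangle_\rho\ge\|S_\lambda e\|_\rho^2$,
$$\frac{\|S_\lambda e\|_\rho}{F(\lambda)}\le\frac\lambda{\|S_\lambda e\|_\rho}=\lambda^{1-s+o(1)}.$$
For $0<r<s$ we have $e\in\ran A^r$, and \eqref{eq:qual} gives
$|N(\lambda)|\le C\lambda^{\min\{0,r+\beta-1\}}$. By \eqref{eq:krein},
$$\|\wtS_\lambda Pf\|_\rho\le C\lambda^{\min\{1,\beta\}}+\lambda^{\min\{1-s,\,\beta+r-s\}+o(1)} .$$
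Apply Lemma \ref{lem:order}(b) and let $r\uparrow s$.

(c) Here $s$ is finite. By dominated convergence in \eqref{eq:mass},
$N(\lambda)\to\mass(f)\ne0$. Take $k=1$ if $s\le1/2$, and an integer $k\ge\beta+1$ if
$s>1/2$. In both cases $k>\beta_*\ge s$. By Lemma \ref{lem:order},
\begin{equation}\label{eq:seq}
\|S_\lambda^ke\|_\rho=\lambda^{s+o(1)}
\end{equation}
along a sequence $\lambda\to0$, and for all $\lambda\to0$ if $s$ is exact. Also
$\|S_\lambda^kf\|_\rho\le C\lambda^{\min\{k,\beta\}}$, and $\min\{k,\beta\}>\beta_*$.

If $s\le1/2$, then \eqref{eq:qual} gives $F(\lambda)\le C\lambda^{2r-1}$ for every $0<r<s$.
Thus $|\varphi(\lambda)|\ge\lambda^{1-2s+o(1)}$. Where \eqref{eq:seq} holds,
\eqref{eq:krein} then gives $\|\wtS_\lambda Pf\|_\rho\ge\lambda^{1-s+o(1)}$.

If $s>1/2$, then $F$ has a finite positive limit at $0$, so $\varphi$ has a nonzero limit.
Choose $r\in(1/2,s)$ with $r+\min\{1/2,2r-1\}>s$. Where \eqref{eq:seq} holds,
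\eqref{eq:expansion} gives $\|\wtS_\lambda^kPf\|_\rho\ge\lambda^{s+o(1)}$.

In both cases $\|\wtS_\lambda^kPf\|_\rho\ge\lambda^{\beta_*+o(1)}$ where \eqref{eq:seq}
holds. Since $k>\beta_*$, Lemma \ref{lem:order}(b) gives $\ord_B(Pf)\le\beta_*$. If $s$ is
exact, then part (b) shows that this order equals $\beta_*$, and Lemma
\ref{lem:order}(b,c) shows that it is exact. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:rates}.}
By Theorem \ref{thm:transfer}(a), $\wtf_\rho\in\cH_K$.

(a) By Theorem \ref{thm:transfer}(b), Theorem \ref{thm:upper} applies with $r=1/2$ and with
every $r\in(1/2,b)$. For $p=1$ its step sizes are constant, so they are allowed in setting
(I). This gives the stated exponent.

(b) Put $\lambda=T^{-1/(2\beta_*+p)}$, with $T$ large, and consider any allowed step sizes.
If $\tau\le1/(2\lambda)$, then by Theorem \ref{thm:lower} the risk is at least
$c\|Q_\lambda^L\wtf_\rho\|_\rho^2$. Suppose that $\tau>1/(2\lambda)$. In setting (I),
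$$\tau=\gamma_T\sum_{t=2}^T(T/t)^\theta\le\gamma_TT\log T,$$
so by the last assertion of Theorem \ref{thm:lower} the risk is at least
$c/(\lambda T\log T)$. In setting (II), $\sum_t\gamma_t^2\ge\tau^2/T$, so by
\eqref{eq:lower} and \eqref{eq:capacity} the risk is at least
$c\tau^p/T\ge c\lambda^{-p}/T$. Since $\lambda^{-p}/T=\lambda^{2\beta_*}$, in both settings
$$\cR_T\ge c\min\Bigl\{\|Q_\lambda^L\wtf_\rho\|_\rho^2,\ \frac{\lambda^{2\beta_*}}{\log T}\Bigr\}.$$
By Theorem \ref{thm:transfer}(c),
$\|Q_\lambda^L\wtf_\rho\|_\rho\ge\lambda^{\beta_*+o(1)}$ along a sequence $\lambda\to0$. The
left-hand side is monotone in $\lambda$, and consecutive values of $T^{-1/(2\beta_*+p)}$
have ratio tending to one. So the sequence can be chosen among these values. If $s$ is
exact, the bound holds for all $T\to\infty$, and (a) supplies the matching upper bound.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:repair}.}
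Let $n=\lfloor T/2\rfloor$. Run two copies of \eqref{eq:ogd} for $2\le t\le n$, with the
step sizes of Theorem \ref{thm:upper} for horizon $n$ and $r=\beta$. The first copy has
labels $y_t-y_1$ and output $u$. The second has all labels equal to $1$ and output $v$. By
linearity, $u+y_1v$ is the output $g_{n+1}$ for the true labels. Expanding the square in
\eqref{eq:ogd} shows that each step increases the squared norm of the second copy by at most
$\gamma_t$. Hence $\|v\|_G^2\le T$.

For integers $|j|\le T$, let $h_j$ be the function $u+(jM/T)v$ truncated to $[-M,M]$. Taking
$jM/T$ nearest to $y_1$, we get
$$\min_j\|\Im h_j-\wtf_\rho\|_\rho^2\le2\min_j\|h_j-f_\rho\|_\rho^2
\le4\|g_{n+1}-f_\rho\|_\rho^2+C/T .$$
Form $\lfloor T/4\rfloor$ disjoint pairs from the remaining examples, and let $\hat g$ be an
$h_j$ with the least empirical pairwise square loss on them. These pairs are an i.i.d.\
sample with regression function $\wtf_\rho$. We use the hold-out inequality
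\cite[Theorem 7.1]{GKKW}: if labels and candidates are bounded by $2M$, then least-square
selection among $J$ candidates on $m$ fresh examples has expected excess risk at most twice
that of the best candidate plus $CM^2(1+\log J)/m$. It gives
$$\EX\|\Im\hat g-\wtf_\rho\|_\rho^2\le8\,\EX\|g_{n+1}-f_\rho\|_\rho^2+CT^{-1}\log T .$$
The second statement of Theorem \ref{thm:upper} finishes the proof. \hfill$\Box$

\medskip
\noindent{\bf Proof of Proposition \ref{prop:examples}.}
(a) After a rigid motion and a dilation, $G(x,x')=\exp(-|x-x'|^2)$ and the cube is
$U=[-h,h]^d$. We have $G(x,x')=\sum_\alpha E_\alpha(x)E_\alpha(x')$, where $\alpha$ runs
over multi-indices and $E_\alpha(x)=(2^{|\alpha|}/\alpha!)^{1/2}x^\alpha\exp(-|x|^2)$. So
the function $H_n(x)=\exp(-|x|^2)\sum_{|\alpha|<n}x^{2\alpha}/\alpha!$ satisfies
$$\|H_n\|_G^2\le\sum_{|\alpha|<n}\frac{(2\alpha)!}{4^{|\alpha|}(\alpha!)^2}\le n^d,\qquad
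\sup_\X|1-H_n|\le\frac{C^n}{n!}.$$
With $n=\lceil\log(1/\lambda)\rceil$ we obtain
$\|Q^A_\lambda e\|_\rho\le\|e-H_n\|_\rho+\lambda^{1/2}\|H_n\|_G\le\lambda^{1/2+o(1)}$. In
particular $e\in\ran A^r$ for every $r<1/2$, and we can write
\begin{equation}\label{eq:split}
e=Q_\lambda^Ae+Au_\lambda,\qquad\|u_\lambda\|_\rho\le\lambda^{-1/2+o(1)} .
\end{equation}

For the reverse inequality we test \eqref{eq:split} against a Legendre polynomial. Let
$\zeta$ denote the first coordinate of $x$, and put
$$p_n(x)=\frac{\partial_\zeta^{2n}(h^2-\zeta^2)^{2n}}{\int_U(h^2-\zeta^2)^{2n}dx},\qquad
\Theta_n(g)=\frac{\int_Up_n(x)\exp(|x|^2)g(x)\,dx}{\int_Up_n(x)\exp(|x|^2)\,dx}.$$
Rodrigues' formula gives $|p_n|\le C^n(2n)!$ on $U$. Integration by parts shows that, for
smooth $g$, the integral $\int_Up_ng\,dx$ is a weighted average of $\partial_\zeta^{2n}g$
over $U$. Since $\partial_\zeta^{2n}\exp(|x|^2)\ge(2n)!/n!$, the denominator of $\Theta_n$
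is at least $(2n)!/n!$. Thus $|\Theta_n(g)|\le C^nn!\,\|g\|_\rho$ for all square integrable
$g$. Moreover $\exp(|x|^2)G_{x'}(x)=\exp(2x\cdot x'-|x'|^2)$, so
$$|\Theta_n(G_{x'})|\le C^nn!/(2n)!\le C^n/n!\qquad\hbox{for all }x'\in\X .$$
Applying $\Theta_n$ to \eqref{eq:split} therefore gives
$$1\le C^nn!\,\|Q_\lambda^Ae\|_\rho+\frac{C^n}{n!}\,\lambda^{-1/2+o(1)} .$$
Fix $\varepsilon>0$, and take the least $n$ with $n!\ge\lambda^{-1/2-\varepsilon}$. Then
$C^n=\lambda^{o(1)}$ and $n!=\lambda^{-1/2-\varepsilon+o(1)}$. The second term tends to
zero, so $\|Q_\lambda^Ae\|_\rho\ge\lambda^{1/2+\varepsilon+o(1)}$. Hence $s=1/2$ is exact.

(b) The function $f=L_Gu$ solves $f-f''=2u$ with $f'(0)=f(0)$ and $f'(1)=-f(1)$. The
eigenvalues are therefore $2/(1+\omega^2)$. The eigenfunctions are
$\cos(\omega(x-\frac12))$ with $\omega\tan(\omega/2)=1$, and $\sin(\omega(x-\frac12))$ with
$\omega\cot(\omega/2)=-1$. The two types alternate, with one root in each interval
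$(j\pi,(j+1)\pi)$, so $a_k\asymp k^{-2}$. The sines have mean zero, and the means of the
cosines have absolute value $2/(\omega\sqrt{1+\omega^2})$. Hence, for small $\lambda$,
$\|Q_\lambda^Ae\|_\rho^2\asymp\sum_{j\ge\lambda^{-1/2}}j^{-4}\asymp\lambda^{3/2}$.

(c) Here $\cH_G$ consists of the functions with $g(0)=0$ and
$\|g\|_G^2=\int_0^1(g')^2<\infty$. We use the identity
$$\|S_\lambda^{1/2}e\|_\rho^2=\inf_{g\in\cH_G}\bigl\{\|g-e\|_\rho^2+\lambda\|g\|_G^2\bigr\}.$$
Let $\lambda\le1$ and $\delta=\lambda^{1/(\alpha+1)}$. The choice $g(x)=\min\{x/\delta,1\}$
bounds the infimum by $2\delta^\alpha$. Conversely, $|g(x)|\le\sqrt x\,\|g\|_G$, so either
$\|g\|_G^2\ge1/(4\delta)$ or $|g|\le1/2$ on $[0,\delta]$. In both cases the expression in
braces is at least $\delta^\alpha/4$. Apply Lemma \ref{lem:order}(b,c) with $k=1/2$.

(d) The space $\cH_G$ is the Sobolev space $H^m(\X)$. It contains $e$, so $s\ge1/2$. Suppose
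that $e\in\ran L_G$. Then $\Phi*u=1$ on $\X$ for some $u\in L^2(\R^d)$ vanishing outside
$\X$. Applying $(1-\sum_i\partial_i^2)^m$ in the interior of $\X$ gives $u=1$ almost
everywhere on $\X$. But $\Phi>0$ and $\int_{\R^d}\Phi=1$, so $\Phi*u<1$. This contradiction
shows that $s\le1$. \hfill$\Box$

\section{Conclusion}\label{sec:conclusion}

We have shown that the difference kernel transmits the regularity of the regression function
only up to the exponent $\max\{s,1-s\}$, where $s$ is the order of the constant function.
When this order is exact, the threshold determines the convergence exponent of OPERA for
every smoother target of nonzero mass. Tuning the step sizes does not move the threshold,
but fitting one additional scalar outside the difference-kernel iteration removes it.

Several questions remain. Our rates are sharp only up to factors $T^{o(1)}$, and we have not
identified the logarithmic corrections for the Gaussian kernel. Theorem \ref{thm:lower}
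treats the last iterate with deterministic step sizes; it does not cover averaging or
data-dependent step sizes. Finally, we have not determined $s$ for Sobolev kernels in
several variables beyond the bounds $1/2\le s\le1$.

\begin{thebibliography}{99}\small

\bibitem{BM} G. Blanchard and N. M\"ucke. Optimal rates for regularization of statistical
inverse learning problems. {\em Found. Comput. Math.}, 18, 2018.

\bibitem{BLYZ} M. Boissier, S. Lyu, Y. Ying and D.-X. Zhou. Fast convergence of online
pairwise learning algorithms. {\em AISTATS}, 2016.

\bibitem{CD} A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares
algorithm. {\em Found. Comput. Math.}, 7, 2007.

\bibitem{CL} X. Chen and Y. Lei. Refined bounds for online pairwise learning algorithms.
{\em Neurocomputing}, 275, 2018.

\bibitem{DB} A. Dieuleveut and F. Bach. Nonparametric stochastic approximation with large
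step-sizes. {\em Ann. Statist.}, 44, 2016.

\bibitem{Douglas} R. G. Douglas. On majorization, factorization, and range inclusion of
operators on Hilbert space. {\em Proc. Amer. Math. Soc.}, 17, 1966.

\bibitem{Ge} R. Ge, S. M. Kakade, R. Kidambi and P. Netrapalli. The step decay schedule: a
near optimal, geometrically decaying learning rate procedure for least squares.
{\em NeurIPS}, 2019.

\bibitem{GeS} F. Gesztesy and B. Simon. Rank one perturbations at infinite coupling.
{\em J. Funct. Anal.}, 128, 1995.

\bibitem{GHW} X. Guo, T. Hu and Q. Wu. Distributed minimum error entropy algorithms.
{\em J. Mach. Learn. Res.}, 21, 2020.

\bibitem{GS} Z.-C. Guo and L. Shi. Fast and strong convergence of online learning
algorithms. arXiv:1710.03600.

\bibitem{GKKW} L. Gy\"orfi, M. Kohler, A. Krzy\.zak and H. Walk. {\em A Distribution-Free
Theory of Nonparametric Regression}. Springer, 2002.

\bibitem{Hansen} F. Hansen. An operator inequality. {\em Math. Ann.}, 246, 1980.

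\bibitem{HRS} M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability
of stochastic gradient descent. {\em ICML}, 2016.

\bibitem{IK} S. Ivanov and N. Kalton. Interpolation of subspaces and applications to
exponential bases. {\em Algebra i Analiz}, 13, 2001.

\bibitem{Kar} P. Kar, B. K. Sriperumbudur, P. Jain and H. C. Karnick. On the generalization
ability of online learning algorithms for pairwise loss functions. {\em ICML}, 2013.

\bibitem{LY} Y. Lei and Y. Ying. Fine-grained analysis of stability and generalization for
stochastic gradient descent. {\em ICML}, 2020.

\bibitem{Li} B. Li et al. Optimal learning-rate schedules under functional scaling laws:
power decay and warmup-stable-decay. Preprint, 2026.

\bibitem{LZL} Y. Li, H. Zhang and Q. Lin. On the saturation effect of kernel ridge
regression. {\em ICLR}, 2023.

\bibitem{PVAW} T. Pahikkala, M. Viljanen, A. Airola and W. Waegeman. Spectral analysis of
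symmetric and anti-symmetric pairwise kernels. arXiv:1506.05950.

\bibitem{Pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach
spaces. {\em Ann. Probab.}, 22, 1994.

\bibitem{SYYY} W. Shen, Z. Yang, Y. Ying and X. Yuan. Stability and optimization error of
stochastic gradient descent for pairwise learning. arXiv:1904.11316.

\bibitem{SHS} I. Steinwart, D. Hush and C. Scovel. An explicit description of the
reproducing kernel Hilbert spaces of Gaussian RBF kernels. {\em IEEE Trans. Inform.
Theory}, 52, 2006.

\bibitem{WGW} C. Wang, X. Guo and Q. Wu. Learning with centered reproducing kernels.
{\em Anal. Appl.}, 22, 2024.

\bibitem{WH} C. Wang and T. Hu. Online regularized pairwise learning with least squares
loss. {\em Anal. Appl.}, 18, 2020.

\bibitem{Wang} Y. Wang, R. Khardon, D. Pechyony and R. Jones. Generalization bounds for
online learning algorithms with pairwise loss functions. {\em COLT}, 2012.

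\bibitem{Yang} Z. Yang, Y. Lei, P. Wang, T. Yang and Y. Ying. Simple stochastic and online
gradient descent algorithms for pairwise learning. {\em NeurIPS}, 2021.

\bibitem{YP} Y. Ying and M. Pontil. Online gradient descent learning algorithms.
{\em Found. Comput. Math.}, 8, 2008.

\bibitem{YZ} Y. Ying and D.-X. Zhou. Online pairwise learning algorithms with kernels.
arXiv:1502.07229, 2015.

\bibitem{ZFS} Y. Zhao, J. Fan and L. Shi. Learning rates for regularized least squares
ranking algorithm. {\em Anal. Appl.}, 15, 2017.

\end{thebibliography}

\section*{Appendix}

We prove Lemmas \ref{lem:conc} and \ref{lem:order}. The first uses the Pinelis--Bernstein
inequality \cite{Pinelis}, in the form of \cite[Lemma 4]{YZ}. Suppose that martingale
differences in a Hilbert space are bounded in norm by $b_0$, and that their conditional
second moments add up to at most $v_0^2$ almost surely. Then, with probability at least
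$1-\delta$, their sum has norm at most $2(b_0/3+v_0)\log(2/\delta)$.

\medskip
\noindent{\bf Proof of Lemma \ref{lem:conc}.}
Let $Z_t(x')=\int\|V_tK_{(x,x')}\|_K^2\,d\rho_\X(x)$. This function takes values in
$[0,\kappa^2\nu_\infty^2]$ and has mean $\nu_t^2:=\Tr(V_tLV_t)$. For $z'=(x',y')$ define an
operator from $\cH_K\oplus\R$ to $\cH_K$ by
$$\Xi_t(z')(f,a)=\int\bigl(f(x,x')-a(f_\rho(x)-y')\bigr)V_tK_{(x,x')}\,d\rho_\X(x).$$
Its squared Hilbert--Schmidt norm is at most $(\kappa^2+4M^2)Z_t(x')$, and
$$V_t\hA^t=\Bigl(\frac1{t-1}\sum_{j<t}\Xi_t(z_j)-\EX\,\Xi_t\Bigr)(f_t,1).$$
By the Pinelis--Bernstein inequality, with probability at least $1-T^{-4}$ the operator in
parentheses has Hilbert--Schmidt norm at most $C(\nu_\infty/t+\nu_t/\sqrt t)\log T$. On
these events, $\max_{t\le n}\|f_t\|_K\le D$ and the Cauchy--Schwarz inequality give
$$\sum_{t=2}^n\|V_t\hA^t\|_K\le C\bigl(\nu_\infty\log T+\nu\sqrt{\log T}\bigr)\log T .$$

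By the scalar Bernstein inequality, with probability at least $1-T^{-4}$,
$$\bar Z_t:=\frac1{t-1}\sum_{j<t}Z_t(x_j)\le2\nu_t^2+\frac{C\nu_\infty^2\log T}t .$$
Let $I_t$ be the indicator that this inequality holds and that $\|f_t\|_K\le D$. It depends
only on $z_1,\ldots,z_{t-1}$. So the $I_tV_t\hB^t$ are martingale differences, bounded in
norm by $C\nu_\infty$. Their conditional second moments are at most
$(\kappa D+2M)^2I_t\bar Z_t$, and these add up to at most $C(\nu^2+\nu_\infty^2\log^2T)$.
Hence, with probability at least $1-T^{-4}$,
$$\Bigl\|\sum_{t=2}^nI_tV_t\hB^t\Bigr\|_K\le C(\nu+\nu_\infty\log T)\log T .$$
We have excluded fewer than $2T$ events, each of probability at most $T^{-4}$. Outside them,
$\max_{t\le n}\|f_t\|_K\le D$ forces $I_t=1$ for all $t\le n$, and the lemma follows.
\hfill$\Box$

\medskip
\noindent{\bf Proof of Lemma \ref{lem:order}.}
(a) If $v=A^ru$, then $\|Q_\lambda^Av\|\le\lambda^r\|u\|$, so $r\le b$. If $0<r<b$, then $v$
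is orthogonal to $\ker A$ and $\sum_{j\ge0}4^{jr}\|Q^A_{2^{-j}}v\|^2<\infty$, so
$v\in\ran A^r$. For $0<r<k$ and $x\ge0$,
$$\int_0^\infty\lambda^{-2r-1}\Bigl(\frac\lambda{x+\lambda}\Bigr)^{2k}d\lambda=c_{k,r}\,x^{-2r},
\qquad0<c_{k,r}<\infty .$$
Integrating against the spectral measure of $v$ gives the criterion, since the range
$\lambda>1$ always makes a finite contribution.

(b) This follows from \eqref{eq:qual}, part (a), and
$\|Q_\lambda^Av\|\le2^k\|S_\lambda^kv\|$.

(c) If the order is exact, then the last inequality and (b) give
$\|S_\lambda^kv\|=\lambda^{b+o(1)}$. Conversely, assume this estimate and fix
$\varepsilon>0$. Since $k>b$, there is $r\in(0,b)$ with
$r+k\varepsilon>b(1+\varepsilon)$. Write $v=A^ru$ and $\lambda'=\lambda^{1+\varepsilon}$.
Splitting the spectrum at $\lambda$ gives
$$\lambda^{b(1+\varepsilon)+o(1)}=\|S_{\lambda'}^kv\|\le\|Q_\lambda^Av\|+\lambda^{r+k\varepsilon}\|u\|.$$
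The last term is negligible, so $\|Q_\lambda^Av\|\ge\lambda^{b(1+\varepsilon)+o(1)}$. As
$\varepsilon$ is arbitrary, the order is exact. \hfill$\Box$

\end{document}
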